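# Spectral Theorem for Discrete $p$-Laplacian on a Finite Path

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $1<p<\infty$ and all positive weights, the discrete weighted $p$-Laplacian on a finite path, normalized to have degree one, is shown to be diagonalizable: a homeomorphism commuting with scalar multiplication turns it into a diagonal matrix. This describes the inverse iteration from every initial, and gives invariant manifolds of every dimension on which the Rayleigh quotient is bounded by the corresponding eigenvalue. With an absorbing boundary or killing, and for almost all weights, a Sturm-type property determines the new coordinates uniquely. The diagonalization follows from a nonlinear version of the Gantmacher–Krein theorem. Examples show that the inverse change of variables need not be Hölder continuous, and that the result fails on a triangle.

**Keywords** Weighted $p$-Laplacian, spectral theorem, inverse iteration, oscillatory matrix, invariant manifold

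**MSC** 47J10, 39A12, 15B48, 37C15, 65F15

## 1 Introduction

Li [16] proved that on a finite path the approximating procedure of Chen, Wang and Zhang [8], and the equivalent inverse iteration, converge to the principal eigenpair of the discrete weighted $p$-Laplacian whenever the initial is positive. When $p=2$, as remarked in [16; §3], this can be read off from the spectral decomposition. That decomposition gives much more: it describes every step of the iteration from every initial, and it separates low frequencies from high ones. Our aim is to construct such a decomposition for all $p$.

Let $E=\{0,1,\dots,N\}$ with $1\le N<\infty$, and let $X=\mathbb R^E$. Fix $1<p<\infty$, with conjugate number $p^*$, and let $\Phi_p(s)=|s|^{p-1}\operatorname{sgn}s$ act on vectors entrywise. Let $\mu_0,\dots,\mu_N$ and $\nu_0,\dots,\nu_{N-1}$ be positive, let $\nu_{-1}=\nu_N=0$, and let $\kappa_0,\dots,\kappa_N\ge0$. Define
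$$-\Omega_pf(i)=\nu_{i-1}\Phi_p\big(f(i)-f(i-1)\big)+\nu_i\Phi_p\big(f(i)-f(i+1)\big)+\kappa_i\Phi_p(f(i)).$$
Until Section 4 we assume $\kappa\not\equiv0$. An absorbing boundary corresponds to a positive value of $\kappa$ at the adjacent endpoint, so both boundary conditions of [16] are included. The Rayleigh quotient is
$$R(f)=\frac{D_p(f)}{\|f\|_{\mu,p}^p},\qquad D_p(f)=\sum_{i<N}\nu_i|f(i+1)-f(i)|^p+\sum_{i\in E}\kappa_i|f(i)|^p,$$
where $\|\cdot\|_{\mu,p}$ is the norm of $L^p(\mu)$.

We call a map $F$ *homogeneous* if $F(sf)=sF(f)$ for all real $s$. The homogeneous form of the $p$-Laplacian is
$$Lf=\Phi_{p^*}\big(-\mu^{-1}\Omega_pf\big).$$
It is a homeomorphism of $X$ (Lemma 9). Its inverse $T=L^{-1}$ solves the Poisson equation $-\Omega_p(Tf)=\mu\Phi_p(f)$, and the inverse iteration is
$$v^{(n)}=T^nv^{(0)}/\|T^nv^{(0)}\|_{\mu,p},\qquad z_n=D_p(v^{(n)}).$$

For $v\ne0$, let $S^-(v)$ be the number of sign changes of $v$ with its zeros deleted. Let $S^+(v)$ be the largest number obtainable by assigning signs to the zeros. The equation $-\Omega_p\phi=\lambda\mu\Phi_p(\phi)$ has exactly $N+1$ eigenvalues $0<\lambda_0<\dots<\lambda_N$, and each has one eigenfunction $\phi_k$ with $\phi_k(0)=1$ (see [21, 10], or Proposition 11 below). Thus $T\phi_k=\rho_k\phi_k$, where $\rho_k=\lambda_k^{1-p^*}$.

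**Theorem 1** (Spectral theorem) *For every $1<p<\infty$ and all weights as above, there is a homogeneous homeomorphism $U=(c_0,\dots,c_N):X\to\mathbb R^{N+1}$ which sends $\phi_k$ to the $k$th unit vector and satisfies*
$$U\circ L\circ U^{-1}=\operatorname{diag}\big(\lambda_0^{p^*-1},\dots,\lambda_N^{p^*-1}\big).$$
*Equivalently,*
$$T^nf=U^{-1}\big(\rho_0^nc_0(f),\dots,\rho_N^nc_N(f)\big),\qquad f\in X,\ n\in\mathbb Z.\tag{1}$$

In other words, $L$ is linear for the usual scalar multiplication and the new addition $f\oplus g=U^{-1}(Uf+Ug)$, and every function has a unique expansion
$$f=c_0(f)\phi_0\oplus\dots\oplus c_N(f)\phi_N.$$
The homogeneity of $U$ is essential. It makes $U$ preserve the eigenvalues, and it makes (1) describe the normalized iteration as well.

**Corollary 2** *In the setting of Theorem 1, the following assertions hold.*

(1) *Let $v^{(0)}\ne0$, and let $k$ be the least index with $c_k(v^{(0)})\ne0$. Then*
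$$v^{(n)}\to\operatorname{sgn}\big(c_k(v^{(0)})\big)\,\phi_k/\|\phi_k\|_{\mu,p},\qquad z_n\downarrow\lambda_k.$$
*We have $k=0$ for all initials outside a closed set of Lebesgue measure zero.*

(2) *There is a constant $C$, independent of $f\in X$ and $n\in\mathbb Z$, such that*
$$C^{-1}\sum_k\rho_k^n|c_k(f)|\le\|T^nf\|_{\mu,p}\le C\sum_k\rho_k^n|c_k(f)|.$$

(3) *The sets $V_k=\{c_j=0\text{ for }j>k\}$ and $W_k=\{c_j=0\text{ for }j<k\}$ are invariant under $L$ and $T$. They are homeomorphic to $\mathbb R^{k+1}$ and $\mathbb R^{N+1-k}$, respectively, and*
$$\max_{V_k\setminus\{0\}}R=\lambda_k=\min_{W_k\setminus\{0\}}R.$$
*Moreover, $S^+\le k$ on $V_k\setminus\{0\}$ and $S^-\ge k$ on $W_k\setminus\{0\}$.*

For almost all weights there is a canonical choice of $U$. We call $\Omega_p$ *nondegenerate* if $p=2$, or if no $\phi_k$ has a zero entry or two equal neighboring entries.

**Theorem 3** *For fixed $p$, $\nu$ and $\kappa\not\equiv0$, the operator $\Omega_p$ is nondegenerate for Lebesgue-almost every $\mu$. If it is nondegenerate, then exactly one map $U$ as in Theorem 1 satisfies*
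$$\lim_{n\to\infty}S^-(T^nf-T^ng)=\min\{k:c_k(f)\ne c_k(g)\},\qquad f\ne g.\tag{2}$$
*For $p=2$ its components are the usual Fourier coefficients.*

Theorem 1 is a case of a more general result. A square matrix is *oscillatory* if all its minors are nonnegative and all minors of some power of it are positive. We call a continuous homogeneous map $T:X\to X$ *oscillatory* if for every $f\ne g$ there is an oscillatory matrix $A$, depending on $f$ and $g$, such that
$$Tf-Tg=A(f-g).$$
No differentiability or variational structure is assumed.

**Theorem 4** *For every oscillatory map $T$, there are numbers $\rho_0>\dots>\rho_N>0$ and a homogeneous homeomorphism $U:X\to\mathbb R^{N+1}$ such that*
$$U\circ T\circ U^{-1}=\operatorname{diag}(\rho_0,\dots,\rho_N).$$
*Consequently, two oscillatory maps of $X$ are conjugate by a homogeneous homeomorphism if and only if they have the same eigenvalues.*

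For linear maps, this is the diagonalization theorem of Gantmacher and Krein [13]. Their description of the eigenvalues and eigenvectors was extended to nonlinear problems by Pinkus [17] and by Elias and Pinkus [12]. The spectrum of the $p$-Laplacian on paths and trees was described in [21, 10]. Convergence of the inverse iteration was studied in [2, 14, 16], and a variant for higher eigenvalues in [3]. Principal eigenfunctionals, the analogues of $c_0$, appear in nonlinear Perron–Frobenius theory [20]. We know of no earlier diagonalization of the operator on the whole space for $p\ne2$. The nonlinear spectral decompositions of [6, 9] are integral representations along gradient flows, and concern a different eigenvalue problem.

Deidda, Tudisco and Zhang [11; §1.4] ask whether the graph $p$-Laplacian has invariant manifolds on which the Rayleigh quotient is bounded by a given eigenvalue. Corollary 2(3) provides a full flag of them on paths, with invariance understood for the homogeneous form $L$.

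Our preliminary steps adapt known ideas. Counting sign changes of the difference of two orbits is the method of Smillie [19]; see [15] for oscillatory systems in discrete time. Its use in showing that an invariant set is a graph is as in [5]. Obtaining eigenvectors from an iteration and Borsuk's theorem is as in [7]. The main new step is the construction of the coordinates in Proposition 15.

## 2 Examples

The first two examples mark the limits of Theorem 1.

**Example 5** Let $N=1$, $p>2$, and $\mu_0=\mu_1=\nu_0=\kappa_0=\kappa_1=1$. Then
$$\phi_0=(1,1),\quad\lambda_0=1,\qquad\phi_1=(1,-1),\quad\lambda_1=1+2^{p-1}.$$
The map $L$ is $C^1$ near $\phi_0$. Since $\Phi_p'(0)=0$, we have $L'(\phi_0)=T'(\phi_0)=I$.

Take any $U$ as in Theorem 1 and put $f=U^{-1}(1,1)$. Then $T^nf=U^{-1}(1,\rho_1^n)\to\phi_0$, while
$$\|T^{n+1}f-\phi_0\|/\|T^nf-\phi_0\|\to1.$$
The convergence is not geometric, so $U^{-1}$ is not Hölder continuous at $(1,0)$ with any exponent.

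**Example 6** Replace the path by a triangle, with all edge weights, masses and killing rates equal to $1$, and let $p=3$. The vectors
$$(1,1,1),\qquad(1,-1,0),\qquad(\sqrt2,-1,-1)$$
and their permutations are eigenfunctions, with eigenvalues $1$, $6$ and $4+2\sqrt2$, respectively (compare [1]). This gives seven eigenlines. A $3\times3$ matrix with three distinct eigenvalues has only three. Hence no homogeneous bijection conjugates this operator to a linear one.

**Example 7** Let $A$ be an oscillatory matrix. Boyd's iteration [4] for the $\ell^p$-norm of $A$ is given by
$$Tf=\Phi_{p^*}\big(A^{\top}\Phi_p(Af)\big).$$
Here $Tf-Tg=\Lambda A^\top\Lambda'A(f-g)$ with positive diagonal matrices $\Lambda,\Lambda'$. Products of oscillatory matrices are oscillatory, so Theorem 4 diagonalizes this iteration too.

## 3 Proofs of the main results in Section 1

We use the following classical facts; see [13; Chapter II] and [18; Chapters 3–5].

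**(F1)** An oscillatory matrix $A$ is nonsingular, and $S^-(Av)\le S^-(v)$ for $v\ne0$. In the case of equality, the first nonzero entries of $v$ and $Av$ have the same sign.

**(F2)** If $B$ is a product of at least $N$ oscillatory matrices of order $N+1$, then all minors of $B$ are positive, and $S^+(Bv)\le S^-(v)$ for $v\ne0$.

**(F3)** The inverse of a symmetric positive definite tridiagonal matrix with negative entries next to the diagonal is oscillatory. Multiplication by a positive diagonal matrix preserves the class of oscillatory matrices.

On $X\setminus\{0\}$, the function $S^-$ is lower semicontinuous and $S^+$ is upper semicontinuous. We say that $v$ is *$k$-regular* if $S^-(v)=S^+(v)=k$. The $k$-regular vectors form an open set, and they satisfy $v(0)\ne0$. In compactness arguments we pass to subsequences without changing notation.

**Lemma 8** (1) *A continuous injective homogeneous map $F:\mathbb R^d\to\mathbb R^d$ is a homeomorphism, and $C^{-1}\|y\|\le\|F(y)\|\le C\|y\|$ for some $C$.*

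(2) *Let $Y$ be a closed subset of a Euclidean space, stable under multiplication by scalars. A homogeneous map $F:Y\to\mathbb R^d$ with closed graph is continuous.*

**Proof.** (1) By invariance of domain, $F$ is open. Its image contains a neighborhood of $0$, so it is the whole space. The bounds follow from compactness of the unit sphere.

(2) If $y_m$ were bounded and $\|F(y_m)\|\to\infty$, division by $\|F(y_m)\|$ would give a point $(0,z)$ of the graph with $z\ne0$. Hence $F$ is locally bounded, and a locally bounded map with closed graph is continuous. ∎

**Lemma 9** *The map $L$ is a homeomorphism, and $L^{-1}$ is oscillatory.*

**Proof.** For a strictly increasing function $\Phi$ we can always write $\Phi(a)-\Phi(a')=m(a-a')$ with $m>0$. Apply this to each edge term, to each killing term and to $\Phi_{p^*}$. We get
$$Lf-Lg=\Lambda J(f-g),$$
where $\Lambda$ is positive diagonal and $J$ is the matrix of a quadratic form
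$$\sum_{i<N}\nu_i'\,(v(i+1)-v(i))^2+\sum_i\kappa_i'\,v(i)^2,\qquad\nu_i'>0,\quad\kappa_i'\ge0,\quad\kappa'\not\equiv0.$$
This form is positive definite. Now apply Lemma 8(1) and (F3). ∎

From now until the end of the proof of Theorem 4, $T$ is an arbitrary oscillatory map. It is a homeomorphism by (F1) and Lemma 8. For $f\ne g$ put
$$d_t=T^tf-T^tg\quad(t\in\mathbb Z),\qquad n_\pm(f,g)=\lim_{t\to\pm\infty}S^-(d_t).$$
The limits exist because $S^-(d_t)$ is nonincreasing. For a real sequence $\delta=(\delta_t)_{t\in\mathbb Z}$, let $S(\delta)$ be its number of sign changes with zeros deleted.

**Lemma 10** *Let $f\ne g$.*

(1) *The vector $d_t$ is $n_\pm$-regular for $t$ near $\pm\infty$. Both $S^-(d_t)$ and $S^+(d_t)$ have minimum $n_+$ and maximum $n_-$ over $t\in\mathbb Z$.*

(2) (Sign rule) *If $S^-(d_s)=S^-(d_t)$, then $d_s(0)\,d_t(0)\ge0$.*

(3) *The sequence $(d_t(0))_t$ is nonzero for large $|t|$ and has at most $n_--n_+$ sign changes.*

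**Proof.** By (F2), $S^-(d_t)\le S^+(d_t)\le S^-(d_{t-N})$, which gives (1). In (2), the number $S^-$ is constant between $s$ and $t$, so the equality case of (F1) applies at every step. Assertion (3) follows from (1) and (2). ∎

In particular, if $h\ne0$ and $S^-(T^th)\le k\le S^+(T^th)$ for all $t$, then every $T^th$ is $k$-regular.

**Proposition 11** *Up to scalar multiples, $T$ has exactly $N+1$ eigenvectors $\phi_0,\dots,\phi_N$. Here $\phi_k$ is $k$-regular, $\phi_k(0)=1$, and the eigenvalues satisfy $\rho_0>\dots>\rho_N>0$. For $f\ne0$ and $k=n_\pm(f,0)$, the vector $\rho_k^{-t}T^tf$ converges to a nonzero multiple of $\phi_k$ as $t\to\pm\infty$.*

**Proof.** (a) *Ordering of the eigenvectors.* Let $T\phi=\rho\phi$ with $\phi\neq0$. Lemma 10, applied to $(\phi,0)$, shows that $\phi$ is regular and $\rho>0$. Normalize so that $\phi(0)=1$.

Let $\psi\ne\phi$ be another normalized eigenvector, with eigenvalue $\rho'\le\rho$. For the pair $(\phi,\psi)$ we have $d_t(0)=\rho^t-\rho'^t$. By Lemma 10(3), $\rho'<\rho$. This sequence then changes sign, so
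$$S^-(\phi)=n_+(\phi,\psi)<n_-(\phi,\psi)=S^-(\psi).$$
Hence there is at most one normalized $k$-regular eigenvector for each $k$, and the eigenvalues decrease strictly with $k$.

(b) *Convergence of directions.* Fix $f\ne0$ and one of the directions $t\to\pm\infty$. Put $k=n_\pm(f,0)$ and $a_t=(T^tf)(0)$. Replacing $f$ by $-f$ if necessary, we have $a_t>0$ eventually.

For each $r>0$, either $Tf=rf$, or Lemma 10(3) for the pair $(Tf,rf)$ shows that $a_{t+1}-ra_t$ eventually has a fixed sign. Therefore $a_{t+1}/a_t$ has a limit $\rho\in[0,\infty]$.

Let $h$ be a limit point of $T^tf/\|T^tf\|$. By semicontinuity, $S^-(T^th)\le k\le S^+(T^th)$ for all $t$. So every $T^th$ is $k$-regular and has nonzero first entry. It follows that $0<\rho<\infty$ and
$$(T^{t+1}h)(0)=\rho\,(T^th)(0)\quad\text{for all }t.$$
Lemma 10(3) now forces $Th=\rho h$. By (a), $T^tf/a_t\to\phi_k$, the unique normalized $k$-regular eigenvector, and $\rho=\rho_k$.

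(c) *Convergence of amplitudes.* Put $\alpha_t=\rho_k^{-t}a_t$. If $\log\alpha_t$ is not Cauchy, there are $\varepsilon>0$ and times $s_m,t_m$, tending to infinity in the chosen direction, with $\alpha_{t_m}\ge(1+\varepsilon)^2\alpha_{s_m}$.

Consider the pair $(f,(1+\varepsilon)\alpha_{s_m}\phi_k)$. As $m\to\infty$, the vector $d_{s_m}/a_{s_m}$ tends to $-\varepsilon\phi_k$, while $d_{t_m}/a_{t_m}$ tends to a positive multiple of $\phi_k$. For large $m$ this contradicts the sign rule. Thus $\alpha_t$ has a finite positive limit.

(d) *Existence for every $k$.* By the Borsuk–Ulam theorem, for each $M$ there is a unit vector $f_M$ such that the last $N-k$ entries of $T^{-M}f_M$ and the first $k$ entries of $T^Mf_M$ vanish. Then
$$S^-(T^{-M}f_M)\le k\le S^+(T^Mf_M).$$
By (F2), $T^tf_M$ is $k$-regular for $|t|\le M-N$. A limit point $f$ of $f_M$ therefore satisfies $S^-(T^tf)\le k\le S^+(T^tf)$ for all $t$. So $n_+(f,0)=k$, and (b) produces $\phi_k$. ∎

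Define
$$V_k=\{0\}\cup\{f\ne0:n_-(f,0)\le k\},\qquad W_k=\{0\}\cup\{f\ne0:n_+(f,0)\ge k\}.$$
These will turn out to be the sets in Corollary 2. They are invariant under $T^{\pm1}$ and scalar multiplication. They are closed, by Lemma 10(1) and semicontinuity.

By Proposition 11, they are exactly the sets on which the following limits exist:
$$\lim_{t\to-\infty}\rho_k^{-t}T^tf=:\gamma_k^-(f)\phi_k\quad(f\in V_k),\qquad\lim_{t\to+\infty}\rho_k^{-t}T^tf=:\gamma_k^+(f)\phi_k\quad(f\in W_k).\tag{3}$$
The zero sets of $\gamma_k^-$ and $\gamma_k^+$ are $V_{k-1}$ and $W_{k+1}$, where $V_{-1}=W_{N+1}=\{0\}$.

**Lemma 12** *Let $f\ne g$.*

(1) *If $f,g\in V_k$, then $n_-(f,g)\le k$, with equality if and only if $\gamma_k^-(f)\ne\gamma_k^-(g)$.*

(2) *If $f,g\in W_k$, then $n_+(f,g)\ge k$, with equality if and only if $\gamma_k^+(f)\ne\gamma_k^+(g)$.*

**Proof.** (1) Let $l\le k$ be the least index with $f,g\in V_l$. If $\gamma_l^-(f)\ne\gamma_l^-(g)$, then (3) gives $n_-(f,g)=l$. Otherwise the common value $\gamma$ is nonzero, and it suffices to show that $n:=n_-(f,g)<l$.

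Choose $s$ such that $d_s$ is $n$-regular. For $r$ close to $1$, the vector $T^sf-rT^sg$ is also $n$-regular, and its first entry has the sign of $d_s(0)$. Choose such an $r$ with $(1-r)\gamma\,d_s(0)<0$. Since
$$\rho_l^{-t}(T^tf-rT^tg)\to(1-r)\gamma\phi_l\qquad(t\to-\infty),$$
we have $n\le l$, and the sign rule for $(f,rg)$ excludes $n=l$.

(2) Take the largest $l\ge k$ with $f,g\in W_l$ and let $t\to+\infty$. The same argument applies, with the inequalities between $n$ and $l$ reversed. ∎

**Lemma 13** *The function $\gamma_k^-$ is continuous on $V_k$. The map $\pi_kf=(f(0),\dots,f(k))$ is a homeomorphism from $V_k$ onto $\mathbb R^{k+1}$.*

**Proof.** Suppose that $f_m\to f$ in $V_k$ and $\gamma_m:=\gamma_k^-(f_m)\to\gamma\ne\gamma_k^-(f)$. For some $s$, the vector $T^sf-T^s(\gamma\phi_k)$ is $k$-regular. So is $T^sf_m-T^s(\gamma_m\phi_k)$ for large $m$, contrary to Lemma 12(1). Thus $\gamma_k^-$ has closed graph, and Lemma 8(2) applies.

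For the second assertion we may assume $k<N$. Note that
$$v\ne0,\quad\pi_kv=0\quad\Longrightarrow\quad S^+(v)\ge k+1.\tag{4}$$
By Lemmas 10(1) and 12(1), $S^+(f-g)\le k$ for distinct $f,g\in V_k$. So $\pi_k$ is injective on $V_k$.

For $M\ge N$, the map $u\mapsto\pi_kT^M(u,0,\dots,0)$ of $\mathbb R^{k+1}$ is injective by (F2) and (4), hence onto. Given $y\ne0$, we can therefore find $f_M$ with $\pi_kf_M=y$ and $S^-(T^tf_M)\le k$ for all $t\ge-M$.

If $f_M$ were unbounded, a limit point of $f_M/\|f_M\|$ would be a nonzero element of $V_k$ annihilated by $\pi_k$. Hence $f_M$ has a limit point $f$, and $f\in V_k$, $\pi_kf=y$. The inverse of $\pi_k|_{V_k}$ is continuous by Lemma 8(2). ∎

We now construct the coordinates one at a time. If $c$ is a continuous homogeneous function with $c\circ T=\rho_kc$ and $c(\phi_k)=1$, then $c(f)=c(\rho_k^{-t}T^tf)$ for all $t$. Hence
$$c=\gamma_k^-\ \text{ on }V_k,\qquad c=\gamma_k^+\ \text{ on }W_k.\tag{5}$$

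Along with the coordinates we carry an auxiliary function $b$. For $0\le k\le N$, consider the following statement.

**$(H_k)$** There are continuous homogeneous functions $c_0,\dots,c_{k-1},b:X\to\mathbb R$ with the following properties, where $x=(c_0,\dots,c_{k-1})$.

(i) $c_j\circ T=\rho_jc_j$ and $c_j(\phi_j)=1$ for $j<k$.

(ii) If $f\ne g$ and $x(f)=x(g)$, then $\delta_t=b(T^tf)-b(T^tg)$ is nonzero for $t$ near $-\infty$, and
$$S(\delta)\le n_-(f,g)-\max\{k,n_+(f,g)\}.\tag{6}$$

For $k=0$ we set $x\equiv0$. By Lemma 10(3), $(H_0)$ holds with $b(f)=f(0)$.

**Lemma 14** *Assume $(H_k)$.*

(1) *We have $x(f)=0$ if and only if $f\in W_k$. Also, $b(\phi_l)\ne0$ for $l\ge k$.*

(2) *The map $(x,\gamma_k^-):V_k\to\mathbb R^{k+1}$ is a homeomorphism. Its inverse $Q$ satisfies $Q(0,\gamma)=\gamma\phi_k$.*

(3) *If $b(\phi_k)=1$, then $b(Q(\xi,\gamma))$ is nondecreasing in $\gamma$ and tends to $\pm\infty$ as $\gamma\to\pm\infty$.*

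**Proof.** (1) If $f\in W_k$, then $c_j(f)=\gamma_j^+(f)=0$ for $j<k$, by (5). Otherwise $j=n_+(f,0)<k$ and $c_j(f)\ne0$. For the second claim, apply (ii) to the pair $(\phi_l,0)$.

(2) By (6), distinct points with the same $x$ have $n_-\ge k$. If they lie in $V_k$, Lemma 12(1) shows that their values of $\gamma_k^-$ differ. So the map is injective, and Lemmas 13 and 8(1) apply.

(3) Let $\gamma>\gamma'$. The pair $(Q(\xi,\gamma),Q(\xi,\gamma'))$ has $n_-=k$, so $S(\delta)=0$ by (6). Since $\rho_k^{-t}\delta_t\to\gamma-\gamma'>0$ as $t\to-\infty$, we get $\delta_0\ge0$. Finally,
$$b(Q(\xi,\gamma))/\gamma=b(Q(\xi/\gamma,1))\to1\qquad(|\gamma|\to\infty).\qquad∎$$

Thus the orbits in $V_k$ with the same $x$ as $f$ form a family with one parameter $\gamma$. We shall choose $\gamma=c_k(f)$ so that a weighted sum of the deviations between the two orbits vanishes. As in Rolle's theorem, this condition removes one sign change from the partial sums.

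**Proposition 15** *For $0\le k<N$, $(H_k)$ implies $(H_{k+1})$.*

**Proof.** Normalize $b$ so that $b(\phi_k)=1$. Let
$$\theta(u,w)=\operatorname{sgn}(u)\max\{|u|-w,0\},\qquad u\in\mathbb R,\ w\ge0.$$
Choose $\omega$ such that $\|T^{-1}f\|\le(\omega/2)\|f\|$ for all $f$. In particular, $\omega\rho_k\ge2$. Define
$$\eta_t(f,\gamma)=\omega^t\,\theta\Big(b(T^tf)-b\big(T^tQ(x(f),\gamma)\big),\ |x(T^tf)|\Big).$$
Each $\eta_t$ is continuous and homogeneous in $(f,\gamma)$. Since $T^tQ(x(f),\gamma)=Q(x(T^tf),\rho_k^t\gamma)$, we have
$$\eta_{t+s}(f,\gamma)=\omega^s\eta_t(T^sf,\rho_k^s\gamma).\tag{7}$$
By (7) and Lemma 14(3), $\eta_t$ is nonincreasing in $\gamma$. By (7) and the choice of $\omega$,
$$|\eta_t(f,\gamma)|\le C2^t(\|f\|+|\gamma|),\qquad t\le0.$$
Hence every partial sum $\sum_{t\le s}\eta_t$ is continuous on $X\times\mathbb R$.

(a) *If $x(f)\ne0$, there is a neighborhood of $(f,\gamma)$ on which $\eta_t$ vanishes for all large $t$.*

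Otherwise there are $f_m\to f$, $\gamma_m\to\gamma$ and $t_m\to\infty$ with $\eta_{t_m}(f_m,\gamma_m)\ne0$. Put $g_m=Q(x(f_m),\gamma_m)$, which tends to $g=Q(x(f),\gamma)$.

Neither $f$ nor $g$ is in $W_k$. So at some time $s$, both $T^sf$ and $T^sg$ are regular with at most $k-1$ sign changes. For large $m$ it follows that $S^-(T^tf_m)\le k-1$ and $S^-(T^tg_m)\le k-1$ for all $t\ge s$.

Divide the pair $(T^{t_m}f_m,T^{t_m}g_m)$ by its norm and take a limit $(h,h')\ne(0,0)$. Then
$$h,h'\in V_{k-1},\qquad x(h)=x(h')=:\xi,\qquad|b(h)-b(h')|\ge|\xi|.$$
The first two relations give $h=h'=Q(\xi,0)$. The third gives $\xi=0$. So $h=h'=0$, a contradiction.

(b) *Definition of $c_k$.*

By (a), the function
$$\Psi(f,\gamma)=\sum_{t\in\mathbb Z}\eta_t(f,\gamma)$$
is continuous where $x(f)\ne0$.

It is strictly decreasing in $\gamma$. Indeed, let $\gamma>\gamma'$ and $t\to-\infty$. The first arguments of $\theta$ in $\eta_t(f,\gamma')$ and $\eta_t(f,\gamma)$ differ by $\rho_k^t(\gamma-\gamma'+o(1))$, whereas $|x(T^tf)|=o(\rho_k^t)$. So these two terms are unequal for $t$ near $-\infty$.

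By Lemma 14(3), $\eta_0(f,\gamma)\to\mp\infty$ as $\gamma\to\pm\infty$. The other terms are nonincreasing, so $\Psi$ has the same limits. We may therefore define
$$c_k(f)=\begin{cases}\text{the unique root }\gamma\text{ of }\Psi(f,\gamma)=0,&x(f)\ne0,\\ \gamma_k^+(f),&x(f)=0.\end{cases}$$
This function is homogeneous, and $c_k(\phi_k)=1$. By (7) and (3), $c_k\circ T=\rho_kc_k$.

(c) *Continuity of $c_k$.*

By Lemma 8(2), it suffices to show that $f_m\to f$ and $\gamma_m:=c_k(f_m)\to\gamma$ imply $\gamma=c_k(f)$. If $x(f)\ne0$, this follows from the continuity of $\Psi$.

Suppose that $x(f)=0$ and $\gamma\ne\gamma_k^+(f)$. Changing all signs if necessary, assume $\varepsilon:=\gamma-\gamma_k^+(f)>0$. Put $g_m=Q(x(f_m),\gamma_m)$, which tends to $g=\gamma\phi_k$. As $t\to+\infty$,
$$\rho_k^{-t}(T^tf-T^tg)\to-\varepsilon\phi_k,\qquad\eta_t(f,\gamma)=(\omega\rho_k)^t(-\varepsilon+o(1)).$$
So we can fix $s$ such that:

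- $T^sf-T^sg$ is $k$-regular with negative first entry;
- $\sum_{t\le s}\eta_t(f,\gamma)<0$;
- $\eta_t(f,\gamma)<0$ for all $t>s$.

The first two properties also hold for $(f_m,g_m,\gamma_m)$ when $m$ is large.

For such $m$ we have $x(f_m)\ne0$. Otherwise $f_m$ and $g_m$ would lie in $W_k$ and have the same $\gamma_k^+$, and the first property would contradict Lemma 12(2). Thus $\Psi(f_m,\gamma_m)=0$. By the second property, $\eta_{t_m}(f_m,\gamma_m)>0$ for some $t_m>s$. By the third, $t_m\to\infty$.

Normalize $(T^{t_m}f_m,T^{t_m}g_m)$ as in (a) and take a limit $(h,h')\ne(0,0)$. Then
$$h'\in V_k,\qquad x(h)=x(h')=:\xi,\qquad b(h)-b(h')\ge|\xi|.\tag{8}$$
We claim that $h\in V_k$ too. If not, Lemma 12(1), with index $l=n_-(h,0)>k$, gives $n_-(h,h')=l$. But $S^-(T^tf_m-T^tg_m)\le k$ for all $t\ge s$, so lower semicontinuity gives $n_-(h,h')\le k$. This proves the claim.

Write $h=Q(\xi,\alpha)$ and $h'=Q(\xi,\alpha')$. If $\xi\ne0$, then (8) and Lemma 14(3) give $\alpha>\alpha'$. If $\xi=0$, then (8) gives $\alpha\ge\alpha'$, and the two numbers are not both zero. In either case there are numbers $r$ arbitrarily close to $1$ with $\alpha-r\alpha'>0$. Fix one for which $T^sf-rT^sg$ is still $k$-regular with negative first entry.

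By (3), there is a time $u$ at which $T^uh-rT^uh'$ is $k$-regular with positive first entry. For large $m$, the orbits of $f_m$ and $rg_m$ therefore have $k$-regular differences at the times $s$ and $t_m+u$, with first entries of opposite signs. This contradicts the sign rule, so $c_k$ is continuous.

(d) *The new auxiliary function.*

Define
$$\tilde b(f)=\sum_{t\le0}\eta_t(f,c_k(f)).$$
It is continuous and homogeneous.

Let $f\ne g$, $x(f)=x(g)=\xi$ and $c_k(f)=c_k(g)=\gamma$. Let $\delta$ and $\tilde\delta$ be the difference sequences formed with $b$ and $\tilde b$. By (7),
$$\omega^s\tilde\delta_s=\sum_{t\le s}e_t,\qquad e_t:=\eta_t(f,\gamma)-\eta_t(g,\gamma).\tag{9}$$
The two terms of $e_t$ involve the same orbit $T^tQ(\xi,\gamma)$ and the same second argument of $\theta$. Hence $e_t$ is zero or has the sign of $\delta_t$.

By (5) and Lemma 14(2), $f$ and $g$ are not both in $V_k$. Say $l=n_-(f,0)>k$. As $t\to-\infty$,
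$$\rho_l^{-t}b(T^tf)\to\gamma_l^-(f)b(\phi_l)\ne0,$$
whereas $b(T^tQ(\xi,\gamma))$ and $|x(T^tf)|$ are $O(\rho_k^t)=o(\rho_l^t)$. Thus $\eta_t(f,\gamma)\ne0$ near $-\infty$.

The function $\theta(\cdot,w)$ takes each nonzero value only once, and $\delta_t$ has a fixed strict sign near $-\infty$. So $e_t$ has that strict sign near $-\infty$. By (9), $\tilde\delta_t\ne0$ near $-\infty$.

It remains to prove (6) for $\tilde\delta$ and $k+1$. Suppose that $\tilde\delta$ has strictly alternating signs at $s_0<\dots<s_q$, where $q\ge0$. By (9), the sums of $e_t$ over
$$(-\infty,s_0],\ (s_0,s_1],\ \dots,\ (s_{q-1},s_q]$$
alternate strictly in sign. Hence $S(\delta)\ge q$, and so $S(\tilde\delta)\le S(\delta)$.

If $\xi=0$, then $n_+(f,g)\ge k+1$ by Lemma 12(2). The right-hand side of (6) is then the same for $k$ and $k+1$, and we are done.

If $\xi\ne0$, then $\sum_te_t=\Psi(f,\gamma)-\Psi(g,\gamma)=0$. The sum over $(s_q,\infty)$ continues the alternation, so $S(\tilde\delta)\le S(\delta)-1$. This again gives (6) for $k+1$. ∎

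**Proof of Theorems 4 and 1.** By induction, $(H_N)$ holds. Since $V_N=X$, Lemma 14(2) shows that
$$U=(c_0,\dots,c_{N-1},\gamma_N^-)$$
is a homogeneous homeomorphism. It conjugates $T$ to $\operatorname{diag}(\rho_k)$. As the $\rho_k$ are distinct, it sends $\phi_k$ to the $k$th unit vector.

A homogeneous conjugacy preserves the equation $Tf=\rho f$, which gives the last assertion of Theorem 4. Theorem 1 now follows from Lemma 9. ∎

We return to the $p$-Laplacian.

**Proof of Corollary 2.** First we recall why $R$ decreases under $T$; the argument is that of [14, 16]. Let $f\ne0$ and $g=Tf$. Test $-\Omega_pg=\mu\Phi_p(f)$ against $g$ and against $f$. Hölder's inequality gives
$$D_p(g)\le\|f\|_{\mu,p}^{p-1}\|g\|_{\mu,p},\qquad\|f\|_{\mu,p}^p\le D_p(g)^{1/p^*}D_p(f)^{1/p}.$$
Hence
$$R(g)\le\big(\|f\|_{\mu,p}/\|g\|_{\mu,p}\big)^{p-1}\le R(g)^{1/p^*}R(f)^{1/p},$$
so $R(Tf)\le R(f)$.

By (1) and (3), the two definitions of $V_k$ and $W_k$ agree. The convergence in assertion (1) follows from (3), (5) and the monotonicity of $R$. The exceptional set there is $W_1$. By Lemma 12(2), it meets each line parallel to $(1,\dots,1)$ at most once, so it has measure zero.

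Assertion (2) is Lemma 8(1) applied to $U$.

In assertion (3), the invariance and the topology follow from Theorem 1. For nonzero $f\in V_k$ and $g\in W_k$,
$$R(f)\le\lim_{t\to-\infty}R(T^tf)\le\lambda_k\le\lim_{t\to+\infty}R(T^tg)\le R(g),$$
with equality at $\phi_k$. The bounds on sign changes follow from Lemma 10(1). ∎

**Proof of Theorem 3.** (a) *Almost every $\mu$ is nondegenerate.*

Suppose that an eigenfunction $\phi$, with eigenvalue $\lambda>0$, has $\phi(i)=0$ or $\phi(i)=\phi(i+1)$. In the first case delete the vertex $i$, and add the weights of its two edges to the killing rates of its neighbors. In the second case delete the edge $\{i,i+1\}$. Since $\phi$ is regular, $\phi(0)\phi(N)\ne0$. So $\lambda$ is an eigenvalue of both remaining paths.

Each of these paths has finitely many eigenvalues. This is trivial for a single vertex. Otherwise it follows from Proposition 11 after adding $\mu$ to the killing rates, which shifts all eigenvalues by $1$.

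Multiplying the masses of the left path by $s>0$ divides its eigenvalues by $s$ and leaves those of the right path unchanged. So the given degeneracy occurs for only finitely many $s$. The set of $\mu$ for which it occurs is closed in $(0,\infty)^E$, by compactness of the normalized eigenfunctions. By Fubini's theorem in the variables $\log\mu_i$, this set is null.

(b) *Transitivity.*

Assume nondegeneracy. Write $f\sim_kg$ if $f=g$ or $n_+(f,g)\ge k+1$. We show that $\sim_k$ is an equivalence relation.

Let $f\sim_kg\sim_kh$ be distinct, and let $j$ be the largest index with $f,g,h\in W_j$. If $j>k$, then $f\sim_kh$ by Lemma 12(2). If $j\le k$, the same lemma shows that $f,g,h$ have the same value of $\gamma_j^+$. This value is nonzero by the choice of $j$.

By nondegeneracy, $L$ is $C^1$ near $\phi_j$, and its derivative has the form $\Lambda J$ of Lemma 9. So $T$ is $C^1$ near every nonzero multiple of $\phi_j$, and $A=T'(\phi_j)$ is oscillatory. Let $\alpha_0>\dots>\alpha_N>0$ be its eigenvalues. Since $T'$ is invariant under scaling, each of the three pairs formed from $f,g,h$ satisfies
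$$d_{t+1}=A_td_t,\qquad A_t\to A\quad(t\to+\infty).$$

Fix one pair, put $n=n_+$, and let $v$ be a limit point of $d_t/\|d_t\|$. By semicontinuity, $S^-(A^sv)\le n\le S^+(A^sv)$ for all $s\in\mathbb Z$. Proposition 11, applied to the linear map $A$, shows that $\alpha_n^{-s}A^sv$ is bounded for $s\in\mathbb Z$. Hence $Av=\alpha_nv$.

Therefore $\|d_{t+1}\|/\|d_t\|\to\alpha_n$, and $\|d_t\|^{1/t}\to\alpha_n$. The triangle inequality now gives
$$n_+(f,h)\ge\min\{n_+(f,g),n_+(g,h)\}\ge k+1.$$

(c) *Each class of $\sim_k$ meets $V_k$ exactly once.*

It does so at most once, because distinct points of $V_k$ have $n_+\le n_-\le k$.

Let $f\notin V_k$. By Lemma 13, choose $g_M\in V_k$ with $\pi_kT^Mg_M=\pi_kT^Mf$. By (4) and (F2),
$$S^+(T^tf-T^tg_M)\ge k+1,\qquad t\le M-N.$$
If $g_M$ were unbounded, division by $\|g_M\|$ would give a nonzero element of $V_k$ with $S^+\ge k+1$, which is impossible. So $g_M$ has a limit point $P_kf\in V_k$, and $P_kf\sim_kf$ by upper semicontinuity and Lemma 10(1). On $V_k$ put $P_kf=f$.

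The relation $\sim_k$ is closed, again by upper semicontinuity. It is invariant under $T$ and under scalar multiplication. Hence $P_k$ is homogeneous and commutes with $T$, and it is continuous by Lemma 8(2).

(d) *The coordinates.*

Put $c_k=\gamma_k^-\circ P_k$. These functions are continuous and homogeneous, with $c_k\circ T=\rho_kc_k$ and $c_k(\phi_k)=1$. We claim that
$$f\sim_kg\quad\Longleftrightarrow\quad c_j(f)=c_j(g)\text{ for all }j\le k.$$
The forward implication is clear.

For the converse, induction gives $f\sim_{k-1}g$; for $k=0$ this is no condition. So $P_kf\sim_{k-1}P_kg$. These two points of $V_k$ have the same $\gamma_k^-$. If they were distinct, Lemma 12(1) would give $k\le n_+\le n_-\le k-1$. Hence they coincide, and $f\sim_kg$.

The claim gives (2). Since $\sim_N$ is equality, it also shows that $U=(c_0,\dots,c_N)$ is injective, hence a homeomorphism.

Conversely, any $U$ as in Theorem 1 which satisfies (2) has $c_k(f)=c_k(P_kf)=\gamma_k^-(P_kf)$, by (5). This proves uniqueness. For $p=2$, the Fourier coefficients with respect to $(\phi_k)$ satisfy (2), so they are these coordinates. ∎

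The proofs use the finite dimension of $X$ and the existence of backward orbits. They do not cover $N=\infty$ or the $p$-Laplacian on an interval. We also do not know whether Theorem 1 extends to trees.

## 4 Results on the reflecting boundary condition (NN-case)

Now let $\kappa\equiv0$. The operator $L$ is defined as before, but it annihilates constants and is no longer invertible.

**Theorem 16** *Let $1<p<\infty$, $1\le N<\infty$ and $\kappa\equiv0$. There is a homogeneous homeomorphism $U:X\to\mathbb R^{N+1}$ such that*
$$U\circ L\circ U^{-1}=\operatorname{diag}\big(0,\lambda_1^{p^*-1},\dots,\lambda_N^{p^*-1}\big),$$
*where $0<\lambda_1<\dots<\lambda_N$ are the nonzero eigenvalues of $-\Omega_p$.*

**Proof.** Let $\partial f=(f(i+1)-f(i))_{0\le i<N}$. Then $-\Omega_pf=\partial^\top(\nu\Phi_p(\partial f))$. Hence $\partial\circ L=\tilde L\circ\partial$, where
$$\tilde Lu=\partial\,\Phi_{p^*}\big(\mu^{-1}\partial^\top(\nu\Phi_p(u))\big),\qquad u\in\mathbb R^N.$$
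As in Lemma 9,
$$\tilde Lu-\tilde Lu'=(\partial\Lambda\partial^\top)\Lambda'(u-u')$$
with positive diagonal matrices $\Lambda,\Lambda'$. The matrix $\partial\Lambda\partial^\top$ satisfies the hypothesis of (F3). So $\tilde L$ is a homeomorphism and $\tilde L^{-1}$ is oscillatory.

By Theorem 4, a homogeneous homeomorphism $\tilde U$ conjugates $\tilde L$ to a diagonal matrix with strictly increasing positive entries. For $N=1$ this is trivial.

Let $c_0(f)$ be the unique number $m$ with $\sum_i\mu_i\Phi_p(f(i)-m)=0$. This function is continuous and homogeneous, and $c_0(f+a)=c_0(f)+a$ for constants $a$. Moreover, $c_0(Lf)=0$, because the entries of $\Omega_pf$ sum to zero.

Therefore $U=(c_0,\tilde U\circ\partial)$ is a homogeneous homeomorphism which diagonalizes $L$. It preserves eigenvalues, so the diagonal entries are as stated. ∎
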